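# Work, dissipation and closing probabilities in nearly symmetric Gaussian neural networks

Claude

*Autonomous unpublished manuscript*

*Keywords: disordered systems, attractor neural networks, parallel dynamics*

**Abstract.** With symmetric couplings, the deterministic parallel dynamics of binary neurons has a Ljapunov function, which forces period 1 or 2. Asymmetric couplings do work against this function. We ask how much work they can do when the symmetry $\eta$ is close to 1, and how many neurons this work can keep moving.

We take Gaussian couplings and a random initial state, and let the size $N$ diverge first. We prove that, up to logarithmic factors, the long-time average of the dissipation is at most $(1-\eta)^3$. For the overlap $Q$, the long-time average of the smaller of two consecutive values of $1-Q(t,t+2)$ is at most $(1-\eta)^2$, again up to logarithms. Stationarity is not assumed. If $Q(t,t+2)$ converges, the quadratic bound holds for its limit. The exponent 2 is the one that Bastolla and Parisi measured for the growth rate of the transient time.

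We deduce that, for $\eta<1$ close to 1, a large finite network closes on a cycle of length 2, at a time independent of $N$, with probability at least $e^{-N\alpha}$. Here $\alpha\le(1-\eta)^{1/2}$ up to logarithms. All these bounds are one-sided.

## 1. Introduction

The parallel dynamics of a neural network is much better understood for symmetric synapses than for asymmetric ones. In the first case every trajectory ends with period 1 or 2 [2]. In the second, simulations indicate that a finite fraction of the neurons departs from period 2 for a time exponentially long in the size of the system [1,3]. Here we study how the two behaviours join.

We consider $N$ neurons $\sigma_i=\pm1$, updated by
$$\sigma_i(t+1)=\operatorname{sign}h_i(t),\qquad h_i(t)=\sum_jJ_{ij}\sigma_j(t).$$
The couplings are centred and jointly Gaussian, with
$$\mathbb E\,J_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/N .$$
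The initial state is uniform and independent of $J$. We take $1/2\le\eta\le1$ and write $\epsilon=1-\eta$.

At fixed times the following quantities converge in probability as $N\to\infty$ (section 2.1):
$$Q(s,t)=\lim\frac1N\sum_i\sigma_i(s)\sigma_i(t),\qquad E(t)=-\lim\frac1N\sum_i|h_i(t)| .$$
We say that neuron $i$ *flips* at time $t$ if $\sigma_i(t)\ne\sigma_i(t-2)$. The fraction of flips and the *dissipation* are
$$\delta_t=\frac{1-Q(t-2,t)}2,\qquad D_t=\lim\frac2N\sum_{i\text{ flips at }t}|h_i(t-1)| .$$
For $\eta=1$, $E$ is the Ljapunov function and $D_t=E(t-2)-E(t-1)$.

Bastolla and Parisi [1], simulating two-valued couplings, made two separate observations.

- The energy $E(t)$ still relaxes when $\eta<1$, with the asymmetry playing the part of a temperature.
- The transient time grows as $e^{N\alpha}$, with $\alpha\propto\epsilon^{2.0\pm0.1}$. They identified $\alpha$ with the exponent of the probability of closing on a cycle of length 2. In their Gaussian approximation this is proportional to $1-Q_2^*$, where $Q_2^*=\lim_tQ(t,t+2)$.

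The power 2 was not derived, and it is surprisingly large, since the antisymmetric part of $J$ produces fields of size $\sqrt\epsilon$. We therefore ask whether the first observation constrains the second. Every flip dissipates energy, which in the long run the asymmetry must supply. How many flips can it pay for?

**Theorem 1.** *Let $1/2\le\eta\le1$ and $T\ge2$. Put $\lambda=\max(\epsilon,T^{-1/3})$ and $L=\ln(e/\lambda)$. With a universal constant $C$,*
$$\frac1T\sum_{t=2}^TD_t\le C\lambda^3L^{15},\qquad
\frac1T\sum_{t=2}^T\min(\delta_t,\delta_{t+1})\le C\lambda^2L^{11},\qquad
\frac1T\sum_{t=2}^T\delta_t\le C\lambda^{3/2}L^{8}.$$
*If $\eta<1$ and the limit $Q_2^*$ exists, then*
$$1-Q_2^*\le C\epsilon^2\ln^2(e/\epsilon).$$

The minimum appears because we assume neither a stationary state nor that even and odd times behave alike.

Our second result concerns finite networks. As in [1], the closing probability $\pi_N^+(t,t+2)$ is the probability that $\sigma(t+2)=\sigma(t)$, given that no configuration has been repeated or reversed before time $t+2$. We write $P(2)$ for the probability of ending on a cycle of length 2.

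**Theorem 2.** *There are universal constants $\eta_0<1$ and $C$ with the following property. For each $\eta\in[\eta_0,1)$ there is a time $t\le\epsilon^{-3}$ such that, for all large $N$, both $\pi_N^+(t,t+2)$ and $P(2)$ are at least*
$$\exp\left(-CN\epsilon^{1/2}\ln^{11}(1/\epsilon)\right).$$

Thus the smallest closing exponent for cycles of length 2 vanishes in the symmetric limit.

Let us recall the closest earlier work. Eissfeller and Opper [3] obtained and simulated the single-neuron process that describes the infinite system. Such processes can be justified for a fixed number of steps by Gaussian conditioning [4–6], but this gives no estimates uniform in time. The mean number of cycles of given length was computed in [7], without reference to their basins. Weak asymmetry as a drive on mean-field glasses was studied in [8,9], and the use of the injected power to characterize such a drive goes back to [10]. We know of no earlier derivation of the powers in Theorem 1, and no earlier proof that the closing exponent vanishes.

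The mechanism is simple to describe. If a fraction $\delta$ of the neurons flips, the fields change by about $\sqrt\delta$, so the dissipation should be of order $\delta^{3/2}$. The work turns out to be at most of order $\epsilon\delta$. The two balance at $\delta\sim\epsilon^2$.

Section 2 derives an exact energy balance. Section 3 bounds the dissipation from below. Section 4 bounds the work from above and proves Theorem 1. Section 5 proves Theorem 2, and section 6 discusses what remains open.

## 2. The energy balance in an infinite system

### 2.1 The effective neuron

Take a fair sign $\sigma_0$ and independent standard Gaussians $Z_0,Z_1,\dots$. Write $\langle x,y\rangle=\mathbb E\,xy$, and $\|x\|$ for the corresponding norm. Given $\sigma_0,\dots,\sigma_t$, let $e_0,\dots,e_t$ be their Gram–Schmidt orthonormalization, and define
$$\phi_t=\sum_{s\le t}\langle\sigma_t,e_s\rangle Z_s,\qquad
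r_t=\sum_{s<t}\langle\sigma_t,Z_s\rangle e_s,\qquad
h_t=\phi_t+\eta r_t,\qquad \sigma_{t+1}=\operatorname{sign}h_t. \tag{1}$$

The construction never degenerates. If $\langle\sigma_t,e_t\rangle>0$, then $h_t$ is a nondegenerate Gaussian given $\sigma_0,Z_0,\dots,Z_{t-1}$. Hence $h_t$ has a density, and $\sigma_{t+1}$ is not a function of the earlier spins.

This is the process of [3]. It is the limit of the network by the conditioning argument of [4,5], which we recall. Give $\mathbb R^N$ the scalar product $x\cdot y/N$, and orthonormalize the configurations into $\hat e_0,\hat e_1,\dots$. The law of $J$ is invariant under orthogonal conjugation. So, given $\sigma(0)$ and $J\hat e_s$ for $s<t$,
$$J\hat e_t=\hat Z_t+\eta\sum_{s<t}\langle J\hat e_s,\hat e_t\rangle\hat e_s+o(1).$$
Here $\hat Z_t$ is a fresh vector of independent standard Gaussians. The error lies in the span of $\hat e_0,\dots,\hat e_t$ and has norm of order $N^{-1/2}$.

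Now use induction on $t$, the law of large numbers and $\Pr(h_t=0)=0$. They show that, up to errors whose norm vanishes in probability, $\sigma(t)$ and $h(t)$ are obtained by applying (1) to each coordinate. In particular
$$Q(s,t)=\langle\sigma_s,\sigma_t\rangle,\qquad E(t)=-\langle\sigma_{t+1},h_t\rangle,\qquad D_t=\langle\Delta_t,h_{t-1}\rangle,$$
where $\Delta_t=\sigma_t-\sigma_{t-2}$.

Three properties can be read from (1).

1. The process $\phi$ is centred Gaussian with covariance $Q$, and independent of $\sigma_0$.
2. For all $s,t$, we have $\langle\sigma_s,\phi_t\rangle=\langle r_s,\sigma_t\rangle$.
3. The norm $\|r_s-r_t\|$ equals that of the projection of $\sigma_s-\sigma_t$ on the span of the $Z$'s. In the same way $\|r_t\|\le1$, so $\|h_t\|\le2$.

### 2.2 Work and dissipation

By property 2, for $t\ge2$,
$$E(t-2)-E(t)=D_{t+1}+\langle\sigma_{t-1},h_t-h_{t-2}\rangle
=D_{t+1}+\langle\Delta_t,r_{t-1}+\eta\phi_{t-1}\rangle .$$
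Substituting $\eta r_{t-1}=h_{t-1}-\phi_{t-1}$, we obtain the balance
$$D_t+\eta D_{t+1}=\eta\,[E(t-2)-E(t)]+(1-\eta^2)\,W_t,\qquad W_t=\langle\Delta_t,\phi_{t-1}\rangle. \tag{2}$$
The last term is the work of the asymmetry. Its prefactor is of order $\epsilon$, and it involves only a standard Gaussian variable, integrated over the event of a flip.

### 2.3 The effect of a small number of flips

From now on $\lambda\in(0,1]$ and $L=\ln(e/\lambda)$, so that $L\ge1$ and $e^{-2L}\le\lambda^2$. The letters $c,C$ denote positive universal constants. We put
$$d(s,t)=\Pr(\sigma_s\ne\sigma_t),\qquad F_t(x)=\Pr(|h_t|\le x),\qquad M_t(u)=F_t(5\sqrt{uL}).$$

Let $g$ be a centred Gaussian. Let $A$ be any event with $\Pr(A)\le u$, where $u\ge\lambda^2$. Cutting at $|g|=2\sqrt L\,\|g\|$, and then using Cauchy–Schwarz, gives
$$\mathbb E[g^2;A]\le9uL\|g\|^2,\qquad |\langle X,g\rangle|\le6u\sqrt L\,\|g\|\quad\text{if }|X|\le2\cdot1_A. \tag{3}$$
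This is a form of the level-1 inequality [11]. It implies
$$|W_t|\le6\sqrt L\,(\delta_t+\lambda^2). \tag{4}$$

Suppose also that $d(s,t)\le u$. Then $\|\phi_s-\phi_t\|^2=4d(s,t)$, while property 3 and (3) give $\|r_s-r_t\|^2\le36\,d(s,t)\,uL$. Therefore
$$\mathbb E[(h_s-h_t)^2;A]\le144\,d(s,t)\,uL. \tag{5}$$
Moreover $\Pr(|\phi_s-\phi_t|>4\sqrt{uL})\le u$ and $\Pr(|r_s-r_t|>\sqrt{uL})\le36u$. Hence
$$d(s+1,t+1)\le M_t(u)+37u,\qquad M_s(4u)\ge M_t(u)-37u. \tag{6}$$

## 3. Dissipation and small fields

A flip is cheap only if the field causing it is small. We must therefore control the number of small fields, uniformly in time. Our argument has the flavour of the stability bounds on the pseudogap [12]. The device of tuning the correlation between two copies of a system is familiar from [13].

### 3.1 Splitting the noise

The effective neuron is monotone. More precisely,
$$r_t=\sum_{s<t}K(t,s)\sigma_s\quad\text{with }K(t,s)\ge0,$$
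and $\sigma_t$ is a nondecreasing function of $(\sigma_0,\phi_0,\dots,\phi_{t-1})$, the coefficients $K$ being held fixed.

Indeed, suppose that $\sigma_t$ is such a function. Let $K(t,s)\ge0$ be the derivative of its mean under a shift of $\phi_s$. By Gaussian integration by parts, the projection of $\sigma_t$ on the $Z$'s is $\sum_sK(t,s)\phi_s$. This gives the formula for $r_t$, and hence the monotonicity of $\sigma_{t+1}$.

We use Pitt's theorem [14]: if a Gaussian vector has nonnegative covariances, any two bounded nondecreasing functions of it have nonnegative covariance. This remains true when an independent sign is added to the vector. The spins are centred, by reversal symmetry. By induction, all entries of $Q$ are therefore nonnegative.

Fix a time horizon beyond all the times to be considered, and let $\preceq$ be the order of positive semidefinite matrices. For $0\preceq B\preceq Q$, write $\phi=\phi'+\phi''$, with independent Gaussian parts of covariances $Q-B$ and $B$. Define
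$$\Psi(B)_{st}=\mathbb E\operatorname{Cov}(\sigma_s,\sigma_t\mid\sigma_0,\phi').$$
The map $\Psi$ preserves $\preceq$. To see this, split $\phi$ into three independent parts and note that more conditioning lowers the mean conditional covariance.

Call such a $B$ *admissible* if its entries are nonnegative and $\Psi(B)\preceq B$. The matrix $Q$ is admissible. If $B$ is admissible, so is $\Psi(B)$, by Pitt's theorem and the monotonicity of $\Psi$.

**Lemma 1.** *For each $t$ and $\beta\in[0,1]$ there is an admissible $B$ with $B_{tt}=\beta$. If $\beta\le\delta_{t+2}$, it satisfies $\Psi^2(B)_{t+2,t+2}\le9\delta_{t+2}$.*

*Proof.* By causality $\Psi^j(Q)$ vanishes at times $s<j$. So the polygonal path through $Q,\Psi(Q),\Psi^2(Q),\dots$ ends at 0. A point $B$ between $\Psi^j(Q)$ and $\Psi^{j+1}(Q)$ satisfies $\Psi(B)\preceq\Psi^{j+1}(Q)\preceq B$, so it is admissible. The first claim follows by continuity.

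For the second, $B\preceq Q$ gives
$$\sqrt{B_{t+2,t+2}}\le\sqrt{B_{tt}}+2\sqrt{\delta_{t+2}},$$
and $\Psi^2(B)\preceq B$. ∎

### 3.2 Two consecutive steps

If the noise $\phi''$ hardly affects the sign of a field, that field can rarely be small.

**Lemma 2.** *We have $F_t(x)\le x$ and $D_t\ge\delta_t^2/2$. There is a universal $C_1\ge1$ such that, for admissible $B$ and $0<x\le L^{-1/2}$,*
$$F_t\big(x\sqrt{B_{tt}}\big)\le C_1x\sqrt L\,\max\big(\Psi(B)_{t+1,t+1},\lambda^2\big). \tag{7}$$
*If in addition $\delta_{t+1}\ge\lambda^2$ and $\Psi(B)_{t+1,t+1}\le9\delta_{t+1}$, then*
$$D_{t+1}\ge c\,\delta_{t+1}\sqrt{B_{tt}/L}. \tag{8}$$

*Proof.* We may assume $b=\sqrt{B_{tt}}>0$. Put $\xi=\phi_t''/b$, and write $\phi_s''$ as $(B_{st}/b)\xi$ plus a remainder independent of $\xi$. Condition on $\sigma_0$, $\phi'$ and the remainders. Since $B_{st}\ge0$, the difference $h_t-b\xi$ is a bounded nondecreasing function of $\xi$. Thus there is a threshold $\Theta$, independent of $\xi$, such that almost surely
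$$\sigma_{t+1}=\operatorname{sign}(\xi-\Theta),\qquad |h_t|\ge b\,|\xi-\Theta| .$$

With $B=Q$ this gives $F_t(x)\le x$. At least half of the flips at time $t$ then have $|h_{t-1}|>\delta_t/2$, so $D_t\ge\delta_t^2/2$.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Further conditioning lowers the mean variance, so
$$2\,\mathbb E\,\Phi(-|\Theta|)\le4\,\mathbb E\,\Phi(\Theta)\Phi(-\Theta)\le\Psi(B)_{t+1,t+1}.$$
If $|\Theta|\le2\sqrt L$, then on $[\Theta-x,\Theta+x]$ we have
$$\varphi\le e^2\varphi(\Theta)\le e^2(1+2\sqrt L)\,\Phi(-|\Theta|).$$
Otherwise $\varphi\le e^2\lambda^2$ on this interval. Integration gives (7).

Finally, take $x=1/(18C_1\sqrt L)$ in (7). Under the last hypotheses of the lemma, at least half of the flips at time $t+1$ have $|h_t|>bx$. This is (8). ∎

**Lemma 3.** *For every $t\ge2$,*
$$\min(\delta_t,\delta_{t+1})\le\lambda^2+CL^{1/3}(D_t+D_{t+1})^{2/3}.$$

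*Proof.* Let $u=\min(\delta_t,\delta_{t+1})$, and assume $u\ge\lambda^2$. Choose an admissible $B$ with $B_{t-1,t-1}=u$.

If $\Psi(B)_{tt}\le u$, then (8) gives $D_t\ge cu^{3/2}/\sqrt L$. Otherwise apply (8) to $\Psi(B)$ one step later, as Lemma 1 permits. This gives $D_{t+1}\ge cu^{3/2}/\sqrt L$. ∎

### 3.3 Crowded fields

Lemma 3 suffices when consecutive values of $\delta_t$ are comparable. It is conceivable, however, that the fields accumulate near zero at times of one parity, so that a few flips cause many at the next step. The favoured parity could even change repeatedly. We now show that such an accumulation extends to smaller scales, and makes the flips of the other parity expensive.

Put $R=8e^{24}$ and $\Lambda=C_0L^3$, where $C_0=432R^4+2C_1R^2$. We say that $h_t$ is *crowded at scale $x$* if $F_t(x)\ge\Lambda x^2$.

**Lemma 4.** *If $h_t$ is crowded at scale $x$, then $F_t(y)\ge\Lambda y^2/R^2$ for all $y\in[\lambda/\sqrt L,\,x]$.*

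*Proof.* It suffices to show that crowding at a scale $x\ge\lambda/\sqrt L$ implies crowding at scale $x/R$. The number $\beta=x^2L$ lies in $[\lambda^2,1]$. Choose an admissible $B$ with $B_{tt}=\beta$.

We first show that $r_t$ barely depends on $\phi''$. Put
$$\bar r=\mathbb E[r_t\mid\sigma_0,\phi'],\qquad g=\sum_sK(t,s)\phi_s''.$$
Since $\Psi(B)\preceq B$, we have $\|r_t-\bar r\|\le\|g\|$.

Let $\tilde\sigma_t$ be the spin obtained on replacing $\phi''$ by an independent copy. It is independent of $g$, and $\Pr(\tilde\sigma_t\ne\sigma_t)=\Psi(B)_{tt}/2\le\beta$. Integration by parts and (3) give
$$\|g\|^2=\langle\sigma_t,g\rangle=\langle\sigma_t-\tilde\sigma_t,g\rangle\le6\beta\sqrt L\,\|g\| .$$
Put $m=\phi_t'+\eta\bar r$ and $Y=m+\phi_t''$. By Chebyshev's inequality,
$$\Pr\big(|h_t-Y|>x/2R\big)\le\theta,\qquad \theta=144R^2x^2L^3 .$$

Given $m$, the variable $Y$ is Gaussian with variance $x^2L$. If $|m|\le4xL$, its density varies by at most a factor $e^{24}$ on $[-2x,2x]$. If $|m|>4xL$, that interval has probability at most $\lambda^2\le\theta$. Therefore
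$$F_t(x/R)\ge\frac{e^{-24}}{4R}F_t(x)-3\theta\ge\frac{2\Lambda x^2}{R^2}-432R^2x^2L^3\ge\frac{\Lambda x^2}{R^2}. \qquad ∎$$

**Lemma 5.** *If $h_{s-2}$ is crowded at scale $x$, then $\min(\delta_s,x^2)\le\lambda^2+CD_s^{2/3}$.*

*Proof.* Let $u=\min(\delta_s,x^2)$, and assume $u\ge\lambda^2$. Choose an admissible $B$ with $B_{s-2,s-2}=u$. By Lemma 4 and (7),
$$2C_1L^2u\le F_{s-2}\big(\sqrt{u/L}\big)\le C_1\max\big(\Psi(B)_{s-1,s-1},\lambda^2\big).$$
Hence $\Psi(B)_{s-1,s-1}\ge L^2u$. By Lemma 1 we may apply (8) to $\Psi(B)$, which gives $D_s\ge cu^{3/2}$. ∎

## 4. The total work

We now prove Theorem 1. Let $S$ be the even number in $\{T,T+1\}$. Summing (2) over odd times, and using $\|h_t\|\le2$, gives
$$\frac12\sum_{t=2}^{S+2}D_t\le C+(1-\eta^2)\sum_{j=2,4,\dots,S}W_{j+1}. \tag{9}$$
We shall show that
$$\sum_{j=2,4,\dots,S}W_{j+1}\le CL^5\sum_{t=2}^{S+1}\big(\lambda^2+D_t^{2/3}\big)+C\sqrt L. \tag{10}$$
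The idea is that the work done over a stretch of time depends on the net displacement of the odd configurations, and not on how often their neurons flip back and forth. Below, $j$ always denotes an even time.

### 4.1 Blocks of time

We divide $2,4,\dots,S$ into consecutive blocks. Put $\Gamma=200\Lambda L$, which is of order $L^4$.

Suppose that a block starts at $s$. Let $u$ be the largest number $u\ge\lambda^2$ with $M_{s-2}(u)\ge\Gamma u$. If there is none, put $u=\lambda^2$. In both cases $u\le\lambda^2+1/\Gamma$, and $M_{s-2}(w)\le\Gamma w$ for all $w\ge u$. By (6),
$$d(j+1,s-1)\le2\Gamma w\quad\text{whenever }w\ge\max\big(u,d(j,s-2)\big). \tag{11}$$

The block ends at the first even $s'$ with $\delta_s+\delta_{s+2}+\dots+\delta_{s'}>u$. If this does not happen by time $S$, we put $s'=S$ and call the block incomplete. Every $j$ in the block satisfies $d(j-2,s-2)\le u$.

We claim that a complete block satisfies
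$$u\le\sum_{j=s}^{s'}\min(\delta_j,u)\le\sum_{j=s}^{s'}\big(\lambda^2+CD_j^{2/3}\big). \tag{12}$$
The first inequality follows from the stopping rule. The second is trivial if $u=\lambda^2$. Otherwise (6) gives
$$F_{j-2}\big(10\sqrt{uL}\big)\ge(\Gamma-37)u\ge100\Lambda Lu .$$
So $h_{j-2}$ is crowded at scale $10\sqrt{uL}$, and Lemma 5 applies.

### 4.2 The work in one block

Consider first the terms before the last, if there are any, and put $z=s'-2$. Summation by parts and property 2 give
$$\sum_{j=s}^{z}W_{j+1}=\langle\sigma_{z+1}-\sigma_{s-1},\phi_z\rangle+\langle r_{s-1},\sigma_z-\sigma_s\rangle-\sum_{j=s+2}^{z}\langle r_{j-1},\Delta_j\rangle .$$
We bound the three terms from above.

- The first is at most $12\Gamma u\sqrt L$, by (11) and (3).
- In the second, use $\eta r_{s-1}=h_{s-1}-\phi_{s-1}$. We have $(\sigma_z-\sigma_s)h_{s-1}\le0$ pointwise, and $d(z,s)\le u$. By (3) the term is at most $12u\sqrt L$.
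- In the third, $-\langle r_{j-1},\Delta_j\rangle=(W_j-D_j)/\eta\le12\sqrt L(\delta_j+\lambda^2)$, by (4). These $\delta_j$ add up to at most $u$.

For the last term of the block, (11) gives
$$\delta_{s'+1}\le d(s'+1,s-1)+d(s'-1,s-1)\le4\Gamma(u+\delta_{s'}).$$
The resulting bound remains true with $\min(\delta_{s'},\delta_{s'+1})$ in place of $\delta_{s'}$, because it is trivial when the minimum is $\delta_{s'+1}$. Using (4) once more, we find
$$\sum_{j=s}^{s'}W_{j+1}\le CL^{9/2}\big[u+\min(\delta_{s'},\delta_{s'+1})\big]+C\sqrt L\sum_{j=s}^{s'}\lambda^2 .$$

We bound the minimum by Lemma 3 and $u$ by (12). At most one block is incomplete, and for it we use $u\le\lambda^2+1/\Gamma$. Summing over the blocks proves (10).

### 4.3 Average dissipation and average overlap

Take $\lambda=\max(\epsilon,T^{-1/3})$, and let $\bar D$ be the average of $D_2,\dots,D_{S+2}$. Combine (9) and (10) with Jensen's inequality and $\lambda\sqrt L\le1$. This gives
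$$\bar D\le C/T+C\lambda L^5\big(\lambda^2+\bar D^{2/3}\big).$$
Since $1/T\le\lambda^3$, it follows that $\bar D\le C\lambda^3L^{15}$. The second bound of Theorem 1 now follows from Lemma 3, and the third from $\delta_t^2\le2D_t$, both by Jensen's inequality.

Finally, suppose that $\eta<1$ and $\delta_t\to\delta$. Take $\lambda=\epsilon$ and let $T\to\infty$. We may assume $\delta>2\lambda^2$. Then (9) and (4) give $\limsup\bar D\le C\epsilon\sqrt L\,\delta$, while Lemma 3 gives $\liminf\bar D\ge c\,\delta^{3/2}/\sqrt L$. Hence $\delta\le C\epsilon^2L^2$. ∎

## 5. Closing probabilities

To close the trajectory we must suppress the remaining flips. This is not automatically cheap, because the fields that cause them may be almost determined by the past. We therefore prescribe a trajectory in which each configuration has a new random component. The couplings acting on that component are still free, and they can produce a larger component at the next step. A very small group of neurons starts the process.

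### 5.1 The prescribed trajectory

Let $\epsilon>0$ be small, and set
$$\lambda=\epsilon,\qquad T=\lceil\epsilon^{-3}\rceil,\qquad k=\lceil10\log_2(1/\epsilon)\rceil,\qquad \kappa=\epsilon^8,\qquad\mu=\epsilon^7 .$$
By Theorem 1 there is a set $I\subset[2,T]$ of $4k$ consecutive times with
$$u:=\epsilon^2+\sum_{s\in I}\delta_s\le C\epsilon^{3/2}L^9 .$$
Choose $n$ with $[n-k,n+1]\subset I$ and
$$\delta_{n-2}\le2(\delta_n+\kappa). \tag{13}$$
This is possible: if (13) failed at $k$ successive times of one parity, some $\delta_s$ would exceed $2^k\kappa>1$.

Consider a network with $N+N'$ neurons, where $N'/N\to\kappa$. Every large size can be written in this way. We keep the variance $1/N$ and the scalar product $x\cdot y/N$, since rescaling $J$ does not affect the dynamics. Let $\sigma(s)$ and $h(s)$ describe the first $N$ neurons evolving in isolation. Extend these vectors by zeros, and let $\mathcal V$ be the span of $\sigma(0),\dots,\sigma(n)$.

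Put $p_s=2^{s-n-1}$ for $n-k<s\le n$, and $p_s=0$ for $s\le n-k$. Using independent coins, define $\tau(s)$ for $s\le n$ as follows.

- For $i\le N$, let $\tau_i(s)=\sigma_i(s-2)$ with probability $p_s$, and $\tau_i(s)=\sigma_i(s)$ otherwise.
- For $i>N$, let $\tau_i(s)$ be a fair sign.

Finally put $\tau(n+1)=\tau(n-1)$. The vector $\tau(0)$ is uniform and independent of $J$, and we use it as the initial state. We shall bound from below the probability that the whole network follows $\tau$.

For $s\le n$ write
$$\tau(s)=(1-p_s)\sigma(s)+p_s\sigma(s-2)+w(s),$$
where terms with $p_s=0$ are absent. Given $J$ and $\sigma(0)$, the coordinates of the $w(s)$ are independent, centred and bounded. So these vectors are asymptotically orthogonal to each other and to $\mathcal V$, and
$$\|w(s)\|^2\to v_s^2:=\kappa+4p_s(1-p_s)\delta_s .$$
Here and below, limits are in probability. In particular $\tau(0),\dots,\tau(n)$ are linearly independent with probability tending to 1. A network that follows $\tau$ then closes for the first time at time $n+1$, on a cycle of length 2.

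### 5.2 A shift of the couplings

Condition on $\sigma(0)$, on $h(0),\dots,h(n)$ and on the coins. Then $J=\bar J+X$, where $\bar J$ is the conditional mean. The matrix $X$ is centred Gaussian on the subspace where $(X\sigma(s))_i=0$ for all $i\le N$ and $s\le n$.

Let $J_0$ be the block of the first $N$ neurons and $\Pi$ the projection on $\mathcal V$. Then
$$\bar J=J_0\Pi+\eta\big((1-\Pi)J_0\Pi\big)^{\mathsf T}.$$
Its Frobenius norm is bounded in probability, and it does not depend on the coins. So $\|\bar Jw(s)\|\to0$, and
$$m(s):=\bar J\tau(s)=(1-p_s)h(s)+p_sh(s-2)+o(1). \tag{14}$$

Define the corrections and the resulting margins by
$$a_i(s)=\tau_i(s+1)\big(\mu-\tau_i(s+1)m_i(s)\big)_+,\qquad b_i(s)=\max\big(\mu,\tau_i(s+1)m_i(s)\big).$$
Let $V$ be the matrix of least Frobenius norm that vanishes on $\mathcal V$ and satisfies $Vw(s)=a(s)$ for $s\le n$. Asymptotic orthogonality gives
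$$\|V\|_F^2=(1+o(1))\sum_{s\le n}\|a(s)\|^2/v_s^2 .$$
The network follows $\tau$ whenever $|((X-V)\tau(s))_i|<b_i(s)$ for all $i$ and all $s\le n$.

We use two Gaussian inequalities.

1. Translating a centrally symmetric set by $V$ multiplies its probability by at least $\exp(-N\|V\|_F^2/2\epsilon)$. This follows from the Gaussian density and Jensen's inequality, because $V$ lies in the subspace carrying $X$ and the covariance of $J$ has eigenvalues $(1\pm\eta)/N$.
2. Šidák's inequality [15] states that, for centred jointly Gaussian $G_l$, one has $\Pr(|G_l|<b_l\text{ for all }l)\ge\prod_l\Pr(|G_l|<b_l)$.

The conditional probability of following $\tau$ is therefore at least
$$\exp\Big(-\frac{N\|V\|_F^2}{2\epsilon}\Big)\prod_{i,s}\Pr\big(|(X\tau(s))_i|<b_i(s)\big). \tag{15}$$

### 5.3 The exponent

We estimate the two factors with the effective neuron and its coins. Write $m_s$ and $\tau_s$ for the limiting variables of a neuron $i\le N$, and let $y_s$ be the negative part of $\tau_{s+1}m_s$. By (14),
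$$\|a(s)\|^2\le2\,\mathbb Ey_s^2+4\mu^2+o(1).$$

Define the events
$$A_s=\emptyset\ \ (s<n-k),\qquad A_s=\{\Delta_{s+1}\ne0\}\ \ (n-k\le s<n),\qquad A_n=\{\Delta_{n+1}\ne0\}\cup\{\Delta_{n-1}\ne0\}.$$
Then $\Pr(A_s)\le u$. Outside $A_s$ we have $\tau_{s+1}m_s\ge|h_s|/2$, so $y_s=0$ there. Three cases remain.

- For $s=n-k$, we have $\mathbb Ey_s^2\le p_{s+1}\mathbb Eh_s^2\le4\epsilon^{10}=4\epsilon^2v_s^2$.
- For $n-k<s<n$, the fields $h_s$ and $h_{s-2}$ have opposite signs on $A_s$. Thus $y_s\le p_s|h_s-h_{s-2}|$ if $\tau_{s+1}=\sigma_{s+1}$, and $y_s\le|h_s-h_{s-2}|$ otherwise. By (5) and $p_{s+1}=2p_s$,
$$\mathbb Ey_s^2\le C(p_s^2+p_{s+1})\,\delta_s\,uL\le CuL\,v_s^2 .$$
- For $s=n$, the prescribed sign is that of $h_{n-2}$ or of $h_{n-4}$. Thus $y_n\le|h_n-h_{n-2}|+|h_{n-2}-h_{n-4}|$. By (5) and (13),
$$\mathbb Ey_n^2\le C(\delta_n+\delta_{n-2})\,uL\le CuL\,v_n^2 .$$

With probability tending to 1, it follows that
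$$\frac{\|V\|_F^2}{\epsilon}\le\frac C\epsilon\Big(kuL+\epsilon^2+\frac{T\mu^2}\kappa\Big)\le C\epsilon^{1/2}L^{11}. \tag{16}$$
Here it is essential that Theorem 1 bounds the fraction of flips by a power of $\epsilon$ larger than 1.

We turn to the product in (15). Conditioning lowers Gaussian variances, so for large $N$ each $(X\tau(s))_i$ has variance at most 5. Each factor is therefore at least $c\mu\ge e^{-CL}$.

For $i\le N$ we have $(X\tau(s))_i=(Xw(s))_i$, whose standard deviation is at most $2v_s$ with probability tending to 1. If also $b_i(s)\ge8v_s\sqrt L$, the factor is at least $1-\epsilon^8$. By (14) and $F_s(x)\le x$, the number of other indices $i$, divided by $N$, is at most
$$\kappa+\Pr(A_s)+16v_s\sqrt L+o(1).$$

Since the $p_s$ grow geometrically, $\sum_sv_s\le C(T\sqrt\kappa+\sqrt u)$. The product is thus at least $e^{-N\gamma}$, with
$$\gamma\le CL\Big[T\kappa+ku+\sqrt L\big(T\sqrt\kappa+\sqrt u\big)\Big]\le C\epsilon^{3/4}L^{11}.$$

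Together with (16), this bounds the conditional probability of following $\tau$, on an event of probability tending to 1. So the network closes for the first time at time $n+1$, on a cycle of length 2, with probability at least $\exp(-CN\epsilon^{1/2}L^{11})$. Both $P(2)$ and the closing probability at $t=n-1$ are at least this large, which proves Theorem 2. ∎

## 6. Discussion

The function $E$ is not a Ljapunov function for $\eta<1$, but through the balance (2) it still limits the average motion of the infinite system over arbitrarily long times. Up to logarithms, the asymmetry can supply at most $\epsilon^3$ per step. In a stationary state this pays for a fraction of flips of at most $\epsilon^2$. The relaxation of the energy and the quadratic law of [1] are in this sense connected.

This suggests a scale for the effective temperature mentioned in [1]. At a low temperature $T_{\rm eff}$, the usual picture of the Sherrington–Kirkpatrick model has a fraction of order $T_{\rm eff}^2$ of active spins. On that analogy our bound reads $T_{\rm eff}\lesssim\epsilon$, far below the amplitude $\sqrt\epsilon$ of the antisymmetric fields. This is only an interpretation: we have not proved a fluctuation–dissipation relation.

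Several points remain open.

- We have no matching lower bound. In particular, we do not exclude that $\delta_t\to0$ for some $\eta<1$. The evidence that the power 2 is exact remains numerical.
- Without convergence of $Q(t,t+2)$, we obtain only the power $3/2$ for the larger of two consecutive fractions of flips.
- For the closing exponent we obtain the power $1/2$, against the measured 2. One factor $\epsilon$ is lost in (15), where the whole shift is charged as if it were antisymmetric.
- Passing from closing probabilities to typical transient times still requires the hypotheses of [1], and our proofs do not cover two-valued couplings.
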